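# Learning When to Preempt in M/G/1/1 Queues with a Service Deadline: Regret Exponent 1/3 for Piecewise Smooth Positive Hazard Rates and 1/2 in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates to a sink through a server without a buffer. Packets arrive as a Poisson process of known rate, service is cut off at a known deadline, and the service time distribution is unknown. We study the age of information (AoI) regret over $N$ arrivals, relative to the best causal preemption policy that knows the distribution. For piecewise smooth hazard rates bounded away from zero and infinity, with positive probability of reaching the deadline, a policy without forced exploration has regret $O((N\ln N)^{1/3})$. No policy does better than $\Omega(N^{1/3})$ in the worst case over this class. If the only assumption is a lower bound on the probability of meeting the deadline, the same policy has regret $O(\sqrt N)$, which is also optimal in the worst case.

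## I. Introduction

The age of information (AoI) [1] is the time since the generation of the newest update available to a monitor. When a fresh update finds the server busy, the system must choose between the work already done and the newer information. Moltafet, Sadjadpour, Rezki, Codreanu, and Yates [2] analyzed the M/G/1/1 queue in which a biased coin makes this choice. They found that both always preempting and never preempting can perform poorly, and they pointed out that the use of preemption has to be learned. We determine the cost of learning it.

### A. Contributions

Our benchmark is the best of all causal preemption policies. The arrival rate and a service deadline are known, and no parametric model is assumed for the service time.

After $n$ arrivals, the service time distribution can be estimated to accuracy $n^{-1/2}$, which suggests regret of order $\sqrt N$. We prove that this is the correct worst-case order for general distributions. For the regular distributions defined in Section II, whose hazard rates are positive and piecewise smooth, the correct exponent is $1/3$.

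The improvement comes from a property of the optimality equation. For every regular distribution, the states at which preempting and continuing are within $\varepsilon$ of a tie have area at most $\varepsilon^{1/3}$, locally and up to a logarithm. We also construct a regular distribution that attains this exponent. In particular, smoothness does not make logarithmic worst-case regret possible.

### B. Related work

Preemption probabilities that depend on the elapsed service time were analyzed in [3], [4]. Threshold policies were studied in [5], [6]. The closest work on optimal control is by Li, İnce, and Uysal [7], who gave optimality equations for Poisson arrivals and a verification theorem. Equations (1)–(3) below are a version of theirs, with a deadline and no action costs. All these works take the service time distribution as known.

Logarithmic regret for non-preemptive sampling with unknown delay statistics was obtained in [8]. Online AoI optimization with unknown statistics is also studied in [9]. We are not aware of a published regret bound for preemption in the M/G/1/1 queue.

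It is well known that plug-in rules learn quickly when near-ties are rare [10], [11], and that random inputs can replace exploration [12]. In [10], [11] the rarity of near-ties is an assumption, whereas here it is derived from the queueing dynamics. The derivation uses a Cauchy–Schwarz argument for sublevel sets due to Carbery, Christ, and Wright [13]. We also use the fixed-point approach to average-cost equations [14] and the two-point method for lower bounds [15].

## II. System Model and Main Results

The system has one source, one server, one sink, and no buffer. Packets are generated at the points $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Let $t_0=0$ and $I_k=t_k-t_{k-1}$. The service times $U_k>0$ are iid, independent of the arrivals, with distribution function $F$. We write $S=1-F$.

A packet that is still incomplete after $B$ units of service is dropped. If service times never exceed $B$, this deadline has no effect.

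A packet that finds the server idle enters service. When a packet finds the server busy, a *policy* either preempts the packet in service or discards the new one. It may use all past arrivals, deliveries, and decisions, as well as independent randomization. Preempted packets are lost.

### A. AoI and Regret Definition

The AoI $\delta(t)$ is $t$ minus the generation time of the last delivered packet. The system starts empty, with $\delta(0)=0$. Let $\Delta^*(F)$ be the infimum over all policies of $\limsup_N \mathbb E[\int_0^{t_N}\delta(t)\,dt]/\mathbb E[t_N]$. The regret of a policy is

$$R_N(F)=\mathbb E\int_0^{t_N}\big(\delta(t)-\Delta^*(F)\big)\,dt .$$

Let $\mathcal A_M$ be the class of distributions with $F(B)\ge 1/M$. The *regular* class $\mathcal R_M$ consists of those $F\in\mathcal A_M$ with the following properties:

- $\Pr(U\ge B)\ge 1/M$.
- At most $M$ points split $(0,B)$ into open intervals, on each of which $F$ has a density $f$. Atoms are allowed at the splitting points and at $B$.
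- On each interval, the hazard rate $h=f/S$ satisfies $1/M\le h\le M$ and $|h'|\le M$, and $h'$ is $M$-Lipschitz.

### B. The Learning Policy and Its Regret

A busy server is in state $(y,b)$ if its packet entered service when the AoI was $y$ and has been served for time $b$. The current AoI is then $y+b$. With $I$ exponential of rate $\lambda$, consider the equations

$$w(a)=\mathbb E\big[(a-\rho)I+I^2/2+v(a+I)\big],\tag{1}$$

$$V(y,b)=S(B)w(y+B)+\int_{(b,B]}w\,dF+\int_b^B\big[(y+t-\rho)S(t)+\lambda\min\{0,D(y,t)\}\big]dt,\tag{2}$$

$$v(y)=V(y,0),\qquad\text{where }D(y,b)=S(b)v(y+b)-V(y,b).\tag{3}$$

Here $w$, $v$, and $V/S$ are the relative values of an idle server, a fresh packet, and a packet in state $(y,b)$. We show below that $\rho=\Delta^*(F)$ and that it is optimal to preempt when $D\le0$. We write $D_F$ to show the dependence on $F$.

Call packet $k$ *isolated* if $I_k>B$ and $I_{k+1}>B$. Under every policy, an isolated packet enters service and is not preempted. It therefore reveals $U_k$, or reveals that $U_k>B$.

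**Plug-in Preemptive Policy:** Let $\hat F_k$ be the empirical distribution function, on $[0,B]$, of the isolated packets among $1,\dots,k-2$. If packet $k$ is in service in state $(y,b)$, an arrival preempts it if and only if $D_{\hat F_k}(y,b)\le0$. If there are no samples, or $\hat F_k(B)=0$, the arrival always preempts.

**Theorem 1.** *There is a constant $C=C(\lambda,B,M)$ such that, for all $N\ge2$, the plug-in preemptive policy satisfies*

$$R_N(F)\le C(N\ln N)^{1/3}\quad(F\in\mathcal R_M),\qquad R_N(F)\le C\sqrt N\quad(F\in\mathcal A_M).$$

**Theorem 2.** *For all $\lambda,B>0$ there are $M_0$, $N_0$, and $c>0$ such that, for all $M\ge M_0$, all $N\ge N_0$, and every policy,*

$$\sup_{F\in\mathcal R_M}R_N(F)\ge cN^{1/3},\qquad \sup_{F\in\mathcal A_M}R_N(F)\ge c\sqrt N .$$

**Corollary 1.** *For $M\ge M_0$, the minimax regret is $N^{1/3+o(1)}$ over $\mathcal R_M$ and $\Theta(\sqrt N)$ over $\mathcal A_M$. One policy, which knows only $\lambda$ and $B$, attains both rates.*

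**Remark 1.** Hyperexponential and Lomax distributions are regular, and so is any mixture of a log-normal distribution with an exponential component. The pure log-normal density used in [2] vanishes at zero, so only the $\sqrt N$ bound applies to it. Our constants grow exponentially with $\lambda B$.

**Remark 2.** For regular $F$, Proposition 1 below shows that $D\ne0$ almost everywhere. Lemma 2 and (7) then imply that every fixed preemption probability $0<\theta<1$ has linear regret.

## III. Derivation of the Upper Bounds

To prove Theorem 1, we first solve the optimality equations in Lemma 1 and express the regret through $D$ in Lemma 2. The main step is Proposition 1. In this section, $c$ and $C$ denote positive constants that depend only on $\lambda,B,M$.

**Lemma 1.** *For $F\in\mathcal A_M$, equations (1)–(3) have a solution with $v$ continuous and of linear growth, unique up to an additive constant in $v$. It can be normalized so that the following hold.*

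1. *We have $|\rho|+|v(0)|\le C$ and $|V(y,b)|\le C(1+y)S(b)$, and $V$ is $C$-Lipschitz in $y$.*
2. *The function $v$ is concave, with slopes between $\mathbb E\min\{U,I,B\}$ and $C$. If $U\ge s$ almost surely for some $s\le B$, its slopes are at least $s$.*
3. *The derivative $w'(a)=1/\lambda+\mathbb E v'(a+I)=\rho-a+\lambda(w(a)-v(a))$ is $C$-Lipschitz.*
4. *For $G\in\mathcal A_M$, let $d=\int_0^B|F-G|+|F(B)-G(B)|$. Then $|\rho_G-\rho_F|\le Cd$, $|v_G(y)-v_F(y)|\le C(1+y)d$, and*

$$\big|D_G(y,b)-D_F(y,b)+(G(b)-F(b))(v_F(y+b)-w_F(b))\big|\le C(1+y)d.\tag{4}$$

*Proof.* Fix $\rho$ and $v$, and define $w$ by (1). The Volterra equation (2) has a unique bounded solution for each $y$.

For a measurable set $\sigma\subset[0,B]$, consider the rule that preempts at the first arrival whose elapsed service time lies in $\sigma$. Starting from $(y,b)$, charge $\delta-\rho$ per unit time until the packet leaves. Then charge $w$ of the AoI if the server becomes idle, and $v$ of the AoI if the packet is preempted. Let $J_\sigma(y,b)$ be $S(b)$ times the expected charge.

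The function $J_\sigma$ satisfies (2) with the minimum replaced by $\mathbf 1_\sigma(t)(S(t)v(y+t)-J_\sigma(y,t))$. Subtracting the two equations gives

$$J_\sigma(y,b)-V(y,b)=\lambda\int_b^Be^{-\lambda|\sigma\cap(b,t)|}\big(\mathbf 1_\sigma(t)D(y,t)-\min\{0,D(y,t)\}\big)dt.$$

Hence

$$V=\min_\sigma J_\sigma.\tag{5}$$

*Existence and uniqueness.* The quantity $J_\sigma(y,0)$ is the expected integral of $\delta-\rho$ until the next packet enters service, plus $\mathbb Ev(Y')$, where $Y'$ is the AoI at that moment. The expected duration of this period lies in $[1/\lambda,B+1/\lambda]$.

Let $\kappa=e^{-\lambda B}/M$, and let $\nu$ be the law of $B+I$. With probability at least $\kappa$, we have $U\le B$ and the next interarrival time exceeds $B$. Given this event, $Y'$ has law $\nu$. Thus the law of $Y'$ dominates the measure $\kappa\nu$, and $\mathbb EY'\le(1-\kappa)y+B+1/\lambda$.

Put $\omega=2(B+1/\lambda)/\kappa$. By (5), the operator

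$$\mathcal Tv(y)=V(y,0)-\kappa\textstyle\int v\,d\nu$$

is monotone and contracts the norm $\sup_y|v(y)|/(\omega+y)$ by the factor $1-\kappa/2$. Its fixed point $v_\rho$ is $C$-Lipschitz in $\rho$ in this norm. By monotonicity, $v_{\rho'}\le v_\rho-(\rho'-\rho)/\lambda$ for $\rho'>\rho$. So exactly one $\rho$ satisfies $\int v_\rho\,d\nu=0$, and $|\rho|\le C$. This gives the unique solution with $\int v\,d\nu=0$.

*Bounds.* If $v$ is concave with slopes in $[0,\omega]$, then each $J_\sigma(\cdot,0)$ is concave, with slopes between $\mathbb E\min\{U,I,B\}$ and $B+1/\lambda+(1-\kappa)\omega\le\omega$. If $U\ge s$, a lower bound $s$ on the slopes is also preserved, because a delivered packet has been served for at least $s$. This proves claim 2. Claim 3 follows from (1), and claim 1 from (5).

*Stability.* Write $J_\sigma(y,b)=\mathbb E[\varphi(U);U>b]$, where $\varphi$ is the expected charge given the service time. The preemption time has density at most $\lambda$. Therefore $\varphi$ is bounded by $C(1+y)$ and is $C(1+y)$-Lipschitz on $(b,B]$. Also, $\varphi(b+)=w(b)$, and $\varphi$ is constant beyond $B$. Integration by parts gives

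$$J_\sigma(y,b)-S(b)w(b)=\int_b^B\varphi'S\,dt+S(B)\big(\varphi(B+)-\varphi(B)\big).\tag{6}$$

With $\rho$ and $v$ fixed, replacing $F$ by $G$ changes (6) by at most $C(1+y)d$. Taking $b=0$ shows that $\mathcal Tv_F$ changes by at most $Cd$ in norm. The contraction and the monotonicity in $\rho$ now give the bounds on $\rho_G-\rho_F$ and $v_G-v_F$. Finally, (4) follows from (5), (6), and the identity $D=S(b)(v(y+b)-w(b))-(V-S(b)w(b))$. ∎

Call a decision *wrong* if it preempts when $D>0$ or discards the arrival when $D<0$. Let $L_n=|D(y,b)|/S(b)$ if arrival $n$ finds state $(y,b)$ and the decision is wrong. Otherwise let $L_n=0$.

**Lemma 2.** *For $F\in\mathcal A_M$, we have $\rho=\Delta^*(F)$, and every policy satisfies $|R_N(F)-\sum_{n<N}\mathbb EL_n|\le C$. Every moment of $\delta(t_n)$ is bounded uniformly in $n$, $F$, and the policy.*

*Proof.* An isolated packet with $U_k\le B$ is always delivered. For $k=n-1,n-3,\dots$, these events are independent and have probability at least $c$. The number of interarrival times back to the last such packet, or to time zero, thus has a geometric tail. Their sum bounds $\delta(t_n)$, so the Minkowski and Cauchy–Schwarz inequalities give the moment bounds.

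Let $H_n=v(\delta(t_n))$ if arrival $n$ finds the server idle, and $H_n=\min\{v(y+b),V(y,b)/S(b)\}$ otherwise. Then $H_n+L_n$ is the value $V/S$ of the state just after the decision. By variation of constants, (2) is equivalent to

$$\begin{aligned}V(y,b)={}&\int_b^Be^{-\lambda(t-b)}\big[(y+t-\rho)S(t)+\lambda\min\{V(y,t),S(t)v(y+t)\}\big]dt\\&+\int_{(b,B]}e^{-\lambda(t-b)}w(t)\,dF(t)+e^{-\lambda(B-b)}S(B)w(y+B).\end{aligned}$$

Together with (1), this says that $H_n+L_n$ is the expectation of $\int_{t_n}^{t_{n+1}}(\delta-\rho)\,dt+H_{n+1}$ given the history. Summing over $n$,

$$\mathbb E\int_0^{t_N}(\delta-\rho)\,dt=w(0)-\mathbb EH_N+\sum_{n<N}\mathbb EL_n .$$

We have $\mathbb E|H_N|\le C$. The losses are nonnegative, and they vanish for the policy that preempts exactly when $D\le0$. Hence $\rho=\Delta^*(F)$. ∎

For later use, note that under every policy,

$$\begin{gathered}I_{n-2}>B,\quad U_{n-2}\le B,\quad I_{n-1}>B,\quad I_n<\min\{U_{n-1},B\}\\ \Longrightarrow\quad\text{arrival $n$ finds the state }(I_{n-1},I_n).\end{gathered}\tag{7}$$

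Next, we bound the area of the near-ties. We have no smoothness estimate for $v'$, so we cancel it by comparing two packets at the same current AoI.

**Proposition 1.** *For $F\in\mathcal R_M$, $Y\ge0$, and $\varepsilon>0$, the set of $(y,b)\in[Y,Y+1]\times(0,B)$ with $|D(y,b)|\le\varepsilon$ has area at most*

$$C(1+Y)^3\big(\varepsilon\ln(e+1/\varepsilon)\big)^{1/3}.$$

*Proof.* Put $A=1+Y$, $\Lambda=\ln(e+1/\varepsilon)$, and $\zeta_0=(\varepsilon\Lambda)^{1/3}$. We may assume $8M^2\varepsilon\le\zeta_0$, since otherwise $\varepsilon\ge c$ and the bound is trivial.

It suffices to treat one interval of smoothness of $h$. In the coordinates $(y,a)$, where $a=y+b$, the corresponding states form a parallelogram $\Sigma$. Let $E\subset\Sigma$ be the set to be bounded, and put $\tilde D(y,a)=D(y,b)/S(b)$. Then $|\tilde D|\le M\varepsilon$ on $E$. Differentiating (2) and (3) gives, for almost every $a$,

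$$\partial_a\tilde D=a-\rho+v'(a)-h(b)\big(v(a)-w(b)\big)+h(b)\tilde D+\lambda\min\{0,\tilde D\}.\tag{8}$$

The derivative of $h(b)(v(a)-w(b))$ with respect to $b$, at fixed $a$, is

$$Z=h'(b)\big(v(a)-w(b)\big)-h(b)w'(b).$$

By Lemma 1, both $Z$ and $\tilde D$ are $CA$-Lipschitz on $\Sigma$, and $|Z|\le CA$.

*Step 1: $Z$ is rarely small.* We have $hw'\ge1/(\lambda M)$. Suppose that $|Z|\le\zeta\le1/(2\lambda M)$ at some point with a given $b$. Then $|h'(b)|\ge c/A$. Since $v'\ge c$, at this $b$ the function $Z$ is monotone in $a$, with slope at least $c/A$ in absolute value. Integrating over $b$ gives

$$|\{|Z|\le\zeta\}|\le CA\zeta.\tag{9}$$

For larger $\zeta$, this bound is trivial.

*Step 2: Near-ties where $Z$ is not small.* Fix $\zeta\in[\zeta_0,CA]$. Tile the plane by squares of side $s=c_0\zeta/A\le1$, where $c_0$ is a small constant. Consider the squares that meet $E\cap\{\zeta\le|Z|<2\zeta\}$. On the intersection $\Sigma'$ of such a square with $\Sigma$, the function $Z$ has constant sign, and

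$$\zeta/2\le|Z|\le3\zeta,\qquad|\tilde D|\le\zeta/(4M).$$

By (9), and counting separately the squares that meet the boundary of $\Sigma$, there are at most $CA\zeta/s^2+C/s\le CA^2/s$ of them.

Fix $y_1\ne y_2$, and let $b_i=a-y_i$. Since $\Sigma'$ is convex, the values of $a$ for which both points $(y_i,a)$ lie in $\Sigma'$ form an interval. On this interval, put $\Theta(a)=\tilde D(y_1,a)-\tilde D(y_2,a)$. The term $a-\rho+v'(a)$ in (8) cancels, leaving

$$\Theta'-k\Theta=-\int_{b_2}^{b_1}Z\,db+\big(h(b_1)-h(b_2)\big)\tilde D(y_2,a)$$

for some function $k$ with $0\le k\le M+\lambda$. The integral has constant sign and magnitude at least $\zeta|y_1-y_2|/2$. The last term has magnitude at most $\zeta|y_1-y_2|/4$. So $e^{-\int k}\Theta$ is monotone, with slope at least $c\zeta|y_1-y_2|$ in absolute value.

Let $E_y=\{a:(y,a)\in E\cap\Sigma'\}$. Since $|\Theta|\le2M\varepsilon$ on $E_{y_1}\cap E_{y_2}$,

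$$|E_{y_1}\cap E_{y_2}|\le\min\Big\{s,\frac{C\varepsilon}{\zeta|y_1-y_2|}\Big\}.$$

The Cauchy–Schwarz inequality now gives

$$|E\cap\Sigma'|^2\le s\iint|E_{y_1}\cap E_{y_2}|\,dy_1dy_2\le Cs^2\frac{\varepsilon}{\zeta}\ln\Big(e+\frac{s^2\zeta}{\varepsilon}\Big)\le Cs^2\frac{A\varepsilon\Lambda}{\zeta}.$$

Summing over the squares, $|E\cap\{\zeta\le|Z|<2\zeta\}|\le CA^3(\varepsilon\Lambda/\zeta)^{1/2}$.

*Step 3: Summation.* Sum this bound over $\zeta=2^j\zeta_0$, $j\ge0$, and use (9) for the remaining points. We obtain $|E|\le CA\zeta_0+CA^3(\varepsilon\Lambda/\zeta_0)^{1/2}\le CA^3\zeta_0$. ∎

*Proof of Theorem 1.* Let $\eta_k=\sup_{[0,B]}|\hat F_k-F|$, with $\eta_k=1$ if there are no samples. Isolation depends only on the arrival times, so given these times the samples are iid. For $k\ge2$, their number dominates a binomial variable with parameters $\lfloor(k-2)/2\rfloor$ and $e^{-2\lambda B}$. With $m$ samples, the Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\Pr(\eta_k>x)\le2e^{-2mx^2}$. Hence $\mathbb E\eta_k^4\le Ck^{-2}$.

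A wrong decision while packet $k$ is in service requires $|D_F(y,b)|\le C(1+y)\eta_k$. If $\eta_k\le1/(2M)$, this follows from (4) applied in $\mathcal A_{2M}$. Otherwise it follows from $|D_F|\le C(1+y)$.

Packet $k$ can be in service at elapsed time $b$ only if $U_k>b$. So, given the history at $t_k$ and with $y=\delta(t_k)$, the expected loss during its service is at most

$$\lambda\int_0^B|D_F(y,b)|\,\mathbf 1\{|D_F(y,b)|\le C(1+y)\eta_k\}\,db.\tag{10}$$

This is at most $C(1+y)\eta_k$, whose mean is at most $Ck^{-1/2}$. Lemma 2 gives $R_N\le C\sqrt N$.

Now let $F\in\mathcal R_M$. Condition on the history at $t_{k-1}$ and on $U_1,\dots,U_{k-1}$, which fixes $\eta_k$. As a function of $I_k$, the AoI $\delta(t_k)$ has at most two linear pieces, each of slope one, and it is at most $\delta(t_{k-1})+I_k$. Its conditional density is therefore at most $2\lambda e^{-\lambda(y-\delta(t_{k-1}))^+}$.

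Apply Proposition 1 for $Y=0,1,2,\dots$. The conditional mean of (10) is at most

$$C\big(1+\delta(t_{k-1})\big)^6(\eta_k+1/k)^{4/3}\ln^{1/3}(e+k).$$

By the Cauchy–Schwarz inequality and the moment bounds, this has mean at most $Ck^{-2/3}\ln^{1/3}(e+k)$. Summing over $k\le N$ and using Lemma 2 completes the proof. ∎

## IV. Derivation of the Lower Bounds

To prove Theorem 2, we construct distributions with many near-ties and then perturb them. After a change of time unit, all distributions in this section satisfy $F(3)=1$ and $\Pr(U=3)\ge1/3$, and we use (1)–(3) with $B=3$. Constants may depend on the constructed distribution, but not on $N$ or the perturbation size $\eta$.

**Lemma 3.** *Suppose that for all small $\eta$ there are distributions $F_+,F_-$ with Kullback–Leibler divergence at most $C\eta^2$. Suppose also that $D_{F_+}$ and $D_{F_-}$ have opposite signs and magnitudes at least $c\eta$ on a set $\Omega_\eta$, contained in a fixed bounded subset of $(3,\infty)\times(0,1)$. Then, for $\eta=c_1/\sqrt N$ with $c_1$ small, every policy has $\max_\pm R_N(F_\pm)\ge c'N\eta|\Omega_\eta|-C$.*

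*Proof.* Fix $3\le n<N$. The event that $I_{n-2}>3$ and $(I_{n-1},I_n)\in\Omega_\eta$ has probability at least $c|\Omega_\eta|$. Condition on such arrival times and on $U_{n-1}>I_n$, which has probability at least $1/3$ under both distributions.

By (7), arrival $n$ finds a state in $\Omega_\eta$. The decision depends only on $U_1,\dots,U_{n-2}$ and the policy's randomization. By Pinsker's inequality, the two laws of these variables have total variation distance at most $1/2$. The two probabilities of a wrong decision thus sum to at least $1/2$. Hence $\mathbb E_+L_n+\mathbb E_-L_n\ge c\eta|\Omega_\eta|$, and Lemma 2 applies. ∎

### A. Prescribing the Value of Preemption

Given $F$ and its solution $(\rho,w)$, let $\mu=\mathbb EU$ and $K=\mathbb E[U^2/2-\rho U+w(U)]$. Serving the current packet to completion has values

$$v^0(y)=\mu y+K,\qquad V^0(y,b)=\int_b^3(y+t-\rho)S(t)\,dt+\int_{(b,3]}w\,dF.$$

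The gain from a single preemption is

$$g(y,b)=V^0(y,b)-S(b)v^0(y+b)=g(0,b)-y\xi(b),\qquad \xi(b)=\mu S(b)-\int_b^3S\,dt.$$

Put $u=v^0-v$, $Q=V^0-V$, and $\Gamma(y,b)=g(y,b)+S(b)u(y+b)$. Equations (2) and (3) become

$$Q(y,b)=\lambda\int_b^3\big(\Gamma(y,t)-Q(y,t)\big)^+dt,\qquad u(y)=Q(y,0),\qquad D=Q-\Gamma.\tag{11}$$

For fixed $(\rho,w)$, this system has at most one continuous solution $u$ of linear growth on any half-line $[y_0,\infty)$. Indeed, by (5), two solutions differ at $y$ by at most $1-\kappa$ times their largest difference on $[y,y+3]$.

Away from atoms, with $a=y+b$,

$$\partial_b\Gamma(y,b)=f(b)\big(v(a)-w(b)\big)-S(b)\big(a-\rho+v'(a)\big).\tag{12}$$

This identity holds for any trial function $v=v^0-u$. In particular, it holds for $g$ with $v=v^0$.

Let $z>4$ and $0<\ell<1/4$. A *target* is a $C^1$ function $\tilde u$ on $[z-2\ell,\infty)$ that vanishes on $[z,\infty)$ and has a continuous positive second derivative on $[z-2\ell,z]$. When $\xi>0$ just after $1$ and $\ell$ is small, we define a decreasing bijection $\bar y:[1,b_*]\to[z-2\ell,z]$ and a function $f_*$ by

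$$-\tilde u'(\bar y(b))=\lambda\int_1^be^{\lambda(1-t)}\xi(t)\,dt,\tag{13}$$

$$f_*(b)=\frac{S(b)(\bar y(b)+b+\mu-\rho)+\xi(b)\bar y'(b)}{v^0(\bar y(b)+b)-w(b)}.\tag{14}$$

Note that $\bar y'=-\lambda e^{\lambda(1-b)}\xi/\tilde u''(\bar y)$.

**Lemma 4.** *Suppose that $g(z,1)=0$, that $\xi>0$ on $[1,b_*]$, and that $F$ has density $f_*$ on $(1,b_*]$. Suppose that $g(y,\cdot)$ decreases on $[1,b_*]$ for $y\in[z-2\ell,z]$, and on $[b_*,3)$ for all $y\ge z-2\ell$. Then, for $y\ge z-2\ell$ and $b\ge1$, the first equation of (11) with $u=\tilde u$ has the solution*

$$Q(y,b)=\lambda\int_b^3e^{\lambda(b-t)}g(y,t)^+dt,\tag{15}$$

*and $Q(y,1)=\tilde u(y)$.*

*Proof.* By (12) and (14), the derivative of $g(\bar y(b),b)$ is zero. Hence $g(y,b)=\xi(b)(\bar y(b)-y)$ on $[1,b_*]$. It follows that $g(y,\cdot)^+$ is nonincreasing on $[1,3)$ and vanishes after $b_*$.

For $b\ge1$ we have $y+b>z$, so $\Gamma=g$. The function (15) lies between $0$ and $g^+$, and therefore solves the equation. By (13), its value at $b=1$ has derivative $\tilde u'(y)$ and vanishes at $y=z$. ∎

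In both applications, $\partial_bg=\xi\bar y'+\xi'(\bar y-y)$ on $(1,b_*)$, with $\xi\bar y'\le-c$ and $\xi'$ bounded uniformly in $\ell$. The first monotonicity hypothesis therefore holds for small $\ell$.

### B. Regular Distributions

Choose the time unit so that $B=3$. The next proposition shows that $D$ can vanish to third order along a line segment.

**Proposition 2.** *For every $\lambda>0$ there are a regular distribution $F$, smooth on $(0,2\ell)$ in the sense of Section II, and numbers $z>4$ and $0<\ell<1/4$ with the following property. For $0<b\le\ell$, $0\le r\le b/2$, and $y=z-\ell-b/2+r$,*

$$|D(y,b)|\le Cr^3,\qquad v(y+b)-w(b)\ge1.$$

*Proof. Step 1: A base distribution.* Suppose first that $U$ equals $1$ or $3$ with equal probabilities. Then $\mu=2$ and $\xi(1)=0$. Lemma 1 gives $w'\ge1$, so

$$g(0,1)=\tfrac14\big(w(3)-w(1)-1\big)\ge\tfrac14,$$

$$K-w(0)+\mu(\rho-\mu)=\tfrac12\mathbb EU^2+\mathbb Ew(U)-w(0)-\mu^2\ge\tfrac12.$$

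Let $F_0$ have density $\gamma$ on $(0,3)$, an atom $p$ at $1$, and its remaining mass at $3$. For $\gamma=0$ we have $\xi(1)=(1-p)(1-2p)$. Taking $p$ slightly below $1/2$, and then $\gamma>0$ small, makes $\xi(1)$ positive and arbitrarily small. By the continuity in Lemma 1, $z=g(0,1)/\xi(1)$ is then arbitrarily large, and

$$c_*=1-\frac{\mu(z+\mu-\rho)}{v^0(z)-w(0)}=\frac{K-w(0)+\mu(\rho-\mu)}{v^0(z)-w(0)}$$

is positive and of order $1/z$. We can therefore fix $F_0$ so that $z>5$ and

$$\lambda\xi(1)^2/c_*<S(1)(z+1+\mu-\rho),\tag{16}$$

$$2\le v^0(a)-w(b)\le\frac{S(b)(a+\mu-\rho)}{2\gamma}\qquad(a\ge z-1,\ 0\le b<3).\tag{17}$$

Let $\mathcal F$ be the set of distributions obtained from $F_0$ by changing the density on $[0,2\ell]\cup[1,1+\sqrt\ell]$ to any values in $[0,M_1]$ and adjusting the atom at $3$. The constant $M_1$ is chosen below. The set $\mathcal F$ is convex, and it is compact under uniform convergence of distribution functions.

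For each $F\in\mathcal F$, define $z=g(0,1)/\xi(1)$ from $F$ itself. As $\ell\to0$, all quantities above converge to those of $F_0$, uniformly on $\mathcal F$. For small $\ell$, (17) remains true for $a\ge z-1/2$, with both constants $2$ replaced by $3/2$. By (12), $g(y,\cdot)$ thus decreases wherever the density is $\gamma$ and $y+b\ge z$, away from the atoms.

*Step 2: A fixed point.* Given $F\in\mathcal F$, put $\alpha(b)=z-\ell+b/2$. On $[0,2\ell]$, solve

$$h'=\frac{hw'}{q-w},\qquad 2q'=h(q-w)+\rho-\alpha\tag{18}$$

backward from

$$q(2\ell)=v^0(z),\qquad h(2\ell)=\frac{z+\mu-\rho}{v^0(z)-w(2\ell)}.$$

For small $\ell$ the solution exists, and $h$, $h'$, and $q'$ are positive.

Define $\tilde v(\alpha(b))=q(b)$ on $[z-\ell,z]$, and $\tilde v=v^0$ on $[z,\infty)$. The terminal conditions make $\tilde v$ continuously differentiable. Let $\tilde u=v^0-\tilde v$. Differentiating (18) gives

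$$\tilde u''(\alpha(b))=1-h(b)\tilde v'(\alpha(b))=c_*+o(1).\tag{19}$$

Extend $\tilde u$ to $[z-2\ell,z-\ell]$ as a $C^1$ function by

$$\tilde u''(z-\ell-b/2)=S(b)\tilde u''(\alpha(b)),\qquad 0\le b\le2\ell.\tag{20}$$

Then $\tilde u$ is a target, and (13) gives $b_*=1+O(\ell)$.

Map $F$ to the distribution with density $hS$ on $(0,2\ell)$, density $f_*$ on $(1,b_*)$, density $\gamma$ elsewhere, atom $p$ at $1$, and remaining mass at $3$. As $\ell\to0$, the two new densities converge uniformly to constants determined by $F_0$. These constants are positive by (16) and (17). Choose $M_1$ larger than both and than $\gamma$, and then fix $\ell$ small.

The map sends $\mathcal F$ into itself. It is continuous, since $\rho$, $w$, and $w'$ depend continuously on $F$ by Lemma 1, and hence so do the solutions of (18) and (13). By Schauder's theorem, a continuous self-map of a nonempty compact convex set in a Banach space has a fixed point. From now on, let $F$ be one. Its hazard rate on $(0,2\ell)$ is $h$.

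*Step 3: Regularity.* Write $C^{1,1}$ for functions with Lipschitz derivative. Since $w\in C^{1,1}$, equations (18)–(20) show that $h\in C^{1,1}$ and that $\tilde u''\in C^{1,1}$ on each half of $[z-2\ell,z]$.

On $(1,b_*)$, the functions $S$ and $\xi$ are Lipschitz, so $f_*$ is Lipschitz by (13) and (14). Then $S,\xi\in C^{1,1}$. The same equations now give $f_*\in C^{1,1}$ on each side of the point where $\bar y=z-\ell$. The density is bounded away from zero and there is an atom at $3$, so $F$ is regular.

*Step 4: The optimal policy.* For $a\ge z-\ell$ and $0\le b\le2\ell$, let

$$\Psi(a,b)=a-\rho+\tilde v'(a)-h(b)\big(\tilde v(a)-w(b)\big).$$

By (18), $\Psi(\alpha(t),t)=0$ and $\partial_b\Psi(\alpha(t),b)=h'(b)(q(b)-q(t))$. Therefore

$$0\le\Psi(\alpha(t),b)\le C(b-t)^2\qquad(0\le t,b\le2\ell).\tag{21}$$

For $a>z$ we have $\partial_a\Psi=1-h\mu>0$, so $\Psi\ge0$ there too.

Let $\tilde\Gamma(y,b)=g(y,b)+S(b)\tilde u(y+b)$. By (12), $\partial_b\tilde\Gamma=-S(b)\Psi(y+b,b)$ wherever $\Psi$ is defined. Put $\beta(y)=2(z-\ell-y)^+$. We claim that

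$$\tilde\Gamma(y,\beta(y))=\tilde u(y)\qquad(y\ge z-2\ell).\tag{22}$$

For $y\ge z-\ell$, this follows from $g(y,0)=0$. For smaller $y$, write $b=\beta(y)$, so that $y+b=\alpha(b)$ and $\partial_b\tilde\Gamma=0$. The derivative of the left side of (22) with respect to $y$ is then

$$-\xi(b)+S(b)\tilde u'(\alpha(b)).$$

Using $\xi'=S-\mu f$, equation (19), and $db/dy=-2$, its second derivative is $S(b)\tilde u''(\alpha(b))$. This agrees with (20). The values and first derivatives also agree at $y=z-\ell$, which proves (22).

The function $\tilde\Gamma(y,\cdot)$ is nonincreasing on $[\beta(y),2\ell]$ because $\Psi\ge0$, and on $[2\ell,1)$ by Step 1. So $\tilde\Gamma(y,b)\le\tilde u(y)$ on $[\beta(y),1)$. By Lemma 4, the first equation of (11) with $u=\tilde u$ has the solution $Q(y,b)=\tilde u(y)$ on $[\beta(y),1]$.

For $y\ge z-\ell$ we have $\beta(y)=0$, so $\tilde u$ solves the whole system (11) on $[z-\ell,\infty)$. By uniqueness, $u=\tilde u$ there. For smaller $y$ and $b\ge\beta(y)$, equation (11) involves $u$ only on this half-line. Thus, for the states in the proposition,

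$$D(y,b)=\int_{\beta(y)}^bS(t)\Psi(y+t,t)\,dt.$$

Here $y+t=\alpha(2t-\beta(y))$ and $b-\beta(y)=2r$, so (21) gives $0\le D\le Cr^3$. Finally, $u(y+b)=O(\ell^2)$, so Step 1 gives $v(y+b)-w(b)\ge1$. ∎

*Proof of the first bound in Theorem 2.* Let $\chi$ be a smooth function with $0\le\chi\le1$. Let it be supported in an interval of length $3\tau$ inside $(\ell/2,\ell)$ and equal to one on the middle third. Put $F_\pm=F\pm\eta\chi$. For fixed $\tau$ and small $\eta$, these distributions lie in one class $\mathcal R_{M_0}$ and have divergence $O(\eta^2)$.

For $b$ in the middle third, (4) gives

$$D_{F_\pm}(y,b)=D_F(y,b)\mp\eta\big(v(y+b)-w(b)\big)+O(\tau\eta),$$

with a constant independent of $\tau$. Fix $\tau$ small. By Proposition 2, we have $D_{F_+}\le-\eta/2$ and $D_{F_-}\ge\eta/2$ whenever $0\le r\le c\eta^{1/3}$. These states have area at least $c\eta^{1/3}$. Lemma 3 gives regret at least $cN\eta^{4/3}-C$, which is at least $c'N^{1/3}$ for large $N$. ∎

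### C. General Distributions

Choose the time unit so that $\lambda\le1/8$ and $B\ge3$. For distributions supported on $[0,3]$, the system is the same as with $B=3$. When the hazard rate may vanish, ties can fill a whole triangle.

**Proposition 3.** *There are $z\ge5$, $0<\ell<1/4$, and a distribution supported on $[1,3]$ such that*

$$D(y,b)=\tfrac12\big((y+b-z)^+\big)^2\qquad(z-2\ell\le y\le z,\ 0\le b<1).$$

*Proof.* Consider distributions with an atom $p\in[0,1/8]$ at $1$, a density at most one on $[1,1+\sqrt\ell]$, and the remaining mass at $3$. For each of them, put

$$z=\rho-\mu,\qquad \tilde u(y)=\tfrac12\big((z-y)^+\big)^2.$$

The AoI is at least the time since the last arrival, so $\rho\ge1/\lambda\ge8$ and $z\ge5$. For small $\ell$, we also have $2\le\mu\le3$ and $\xi(1)=1-\mu p\in[5/8,1]$. Since $w'\ge8$,

$$P:=v^0(z+1)-w(1)=\tfrac12\mathbb EU^2-\mu^2+\mu+\mathbb Ew(U)-w(1)\ge8.$$

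Map $F$ to the distribution with atom $1/(2P)$ at $1$, density $f_*$ on $(1,b_*)$, and remaining mass at $3$. As $\ell\to0$, we have $b_*=1+O(\ell)$ and

$$f_*=\frac{S(1)-\lambda\xi(1)^2}{P}+o(1).$$

Thus $c\le f_*\le1$ for small $\ell$, and Schauder's theorem again gives a fixed point.

At the fixed point, $g(z,1)=-1/2+pP=0$. By (12), $g(y,\cdot)$ decreases after $b_*$, so Lemma 4 applies. For $b<1$, (12) gives

$$g(y,b)+\tilde u(y+b)=\tilde u(y)-\int_0^b(y+t-z)^+dt.$$

Hence $Q(y,b)=\tilde u(y)$ solves (11) for $b\le1$ and $y\ge z-2\ell$. Uniqueness gives $u=\tilde u$ and the stated formula. ∎

*Proof of the second bound in Theorem 2.* Take $F$ from Proposition 3. Let $F_\pm=F\pm\eta\chi$, with $\chi$ as before but centered at the midpoint of $(1,b_*)$. The density is bounded away from zero there, so the divergence is $O(\eta^2)$. Subscripts $\pm$ denote quantities for $F_\pm$, and $z_\pm=\rho_\pm-\mu_\pm$.

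By Lemma 1 and (6), $z_\pm-z=O(\tau\eta)$ and

$$g_\pm(y,t)=g(y,t)\pm\eta\chi(t)\big(v^0(y+t)-w(t)\big)+e_\pm(y,t),\tag{23}$$

where $e_\pm$ is affine in $y$ with coefficients $O(\tau\eta)$.

For $y\ge z+1/2$ and $1\le t<3$, we have $g(y,t)\le-c(y-z)$. For $t<1$,

$$g_\pm(y,t)=\tfrac12(z_\pm-y)^2-\tfrac12(z_\pm-y-t)^2.\tag{24}$$

So, for small $\eta$, we have $g_\pm\le0$ for all $y\ge z+1/2$, and $u_\pm=0$ on this half-line. For $y\in[z-2\ell,z]$, the function $g_\pm(y,\cdot)$ still decreases on $[1,3)$. Formula (15) therefore gives $Q_\pm(y,1)$.

Define

$$m_\pm(y)=Q_\pm(y,1)-\tfrac12(z_\pm-y)^2.$$

For $\eta=0$, this vanishes on $[z-2\ell,z]$. Let $[y_1,y_2]$ be the image under $\bar y$ of the interval carrying $\chi$. Take $y\in[y_1-\tau,y_1]$ and $y'\in[y_2,y_2+\tau]$, so that $y'-y=O(\tau)$. On the support of $\chi$, we have $g(y,t)\ge0\ge g(y',t)$.

Since $\partial_tg$ is bounded away from zero, linearizing the positive part in (15) causes an error $O(\eta^2)$. Equation (23) then gives

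$$m_\pm(y)-m_\pm(y')=\pm\lambda\eta\int e^{\lambda(1-t)}\chi(t)\big(v^0(y+t)-w(t)\big)dt+O(\tau^2\eta+\eta^2).\tag{25}$$

The integral is at least $c\tau$. For small fixed $\tau$ and small $\eta$, (25) thus has sign $\pm$ and magnitude at least $c\eta$.

It remains to transfer this to $D$. Put $W_\pm(y,a)=Q_\pm(y,a-y)-(z_\pm-y)^2/2$. By (11) and (24), for $y\le a<y+1$,

$$\partial_aW_\pm(y,a)=-\lambda\big(W_\pm(a,a)-W_\pm(y,a)\big)^+,\qquad D_\pm(y,a-y)=W_\pm(y,a)-W_\pm(a,a).$$

So $W_\pm(y,\cdot)$ and $W_\pm(y',\cdot)$ solve the same differential equation on $[y',y+1]$. Their difference keeps its sign and changes by a factor of at most $e^\lambda$.

By Proposition 3 and (4), $D_\pm(y',t)>0$ for $1/2\le t<1$, so $Q_\pm(y',\cdot)$ is constant there. The difference at $a=y+1$ therefore equals $m_\pm(y)-m_\pm(y')$. At $a=y'$ it equals $D_\pm(y,y'-y)$.

Thus $D_+$ and $D_-$ have opposite signs and magnitudes at least $c\eta$ on a set of area $\tau^2$. Lemma 3 gives regret at least $c\sqrt N$ for large $N$. ∎

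## V. Conclusions

We studied the learning of preemption decisions in an M/G/1/1 queue with a known arrival rate and service deadline. The minimax AoI regret has exponent $1/3$ for regular service time distributions and $1/2$ for general ones. A single plug-in policy attains both exponents without forced exploration. A factor $(\ln N)^{1/3}$ remains between the bounds for regular distributions. Unbounded service without a deadline, and the peak AoI, are not covered by these results.
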